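# Exact Capacity Results for Gaussian Pairwise Collaborative Networks with Strong Source-to-Relay Links and a Weak Cross Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a pairwise collaborative network (PCN), a relay pair helps a source pair while carrying a private message of its own. We determine the exact trade-off between the two rates for an open set of fully connected, full-duplex Gaussian PCNs with constant gains and independent noises. We require the link from the relay transmitter to the source pair's receiver to be weak but nonzero. We also require the two links from the source to the relay pair to be comparable and sufficiently strong. The result covers every private rate that exceeds $\max\{0,\frac12\log(\mathrm{SNR}_{13}/\mathrm{SNR}_{12})\}$ by a fixed margin. The margin may be arbitrarily small, but the thresholds on the gains depend on it and on the range of the other gains. In particular, if the relay transmitter hears the source at least as well as the relay receiver does, only a thin strip of the capacity region is left undetermined. A three-layer decode and forward scheme is optimal. The converse applies to all codes, including those that use compression or feedback within the relay pair.

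## I. Introduction

A wireless user that overhears a neighbor can forward the neighbor's data, but it usually has data of its own to send. The relay channel of van der Meulen [1] and of Cover and El Gamal [2] omits this second task. Astaneh, Gazor and Behroozi [3] included it in the PCN. There the 1st user sends a message to the 4th user, and the 2nd and 3rd users assist while the 2nd sends a private message to the 3rd. They derived a partial decode and forward region and compared it numerically with that of the interference channel. They gave no converse, which left open whether decoding and forwarding is ever the best way for the pairs to collaborate.

Exact results for related networks have mostly relied on special structure. Reznik, Kulkarni and Verdú [4] solved the physically degraded Gaussian multirelay channel. Liang and Veeravalli [5] and Tannious and Nosratinia [6] added private messages to three-node networks. Xie and Kumar [7] and Kramer, Gastpar and Gupta [8] developed multilevel decode and forward, and [8] proved it optimal under phase fading when the relays are near the source. Jovičić and Viswanath [9] solved a weak interference channel in which one transmitter knows the other's message in advance. Le Gouic, Steinberg and Wigger [10] found part of the capacity boundary of broadcast channels with a digital link between the receivers. For in-band cooperation with constant gains, Prabhakaran and Viswanath [11], [12] and Cardone, Tuninetti and Knopp [13] obtained constant-gap results. For a single relay, Wu, Barnes and Özgür [14], Liu and Özgür [15], and El Gamal, Gohari and Nair [16] improved on the cut-set bound.

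In this paper we prove a matching converse for a class of Gaussian PCNs in which all six links are present and no output is physically degraded. For unit powers and noises the result reads as follows. Keep $h_{14}$, $h_{23}$, $h_{34}$ and $h_{13}/h_{12}$ in a fixed compact range of positive values, and fix a margin. Let $h_{24}>0$ be small enough, and let $h_{12}h_{24}^2$ be large enough. Then decode and forward is optimal at every private rate that exceeds $\max\{0,\frac12\log(h_{13}/h_{12})\}$ by that margin. We know of no earlier exact result of this kind for a fully connected four-node Gaussian network with two active relays.

The proof assigns to each code a cost that measures its departure from decoding and forwarding. The decoding constraints at the 2nd and 3rd users hold up to errors *linear* in this cost. Since the source links are strong, very little power repairs these errors, and the same cost loses more rate than that at the 4th user.

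Two ingredients have precedents. Charging forwarded noise against the destination's rate also underlies [14]–[16]. Polyanskiy and Wu [17] used transportation inequalities to show that a receiver operating at full rate must resolve its interference. Here the interferer and the intended transmitter collaborate, and the error has to be linear.

Section II gives the model and Section III the coding scheme. Section IV states and proves the capacity theorem. Section V concludes.

## II. System Model

Let $h_{ij}=h_{ji}$ be the power gain between users $i$ and $j$. Let $P_i$ be the power of user $i$ and $N_j$ the noise variance at user $j$. After normalization, the additive white Gaussian noise (AWGN) PCN is

$$
\begin{aligned}
Y_2&=aX_1+fX_3+Z_2,\\
Y_3&=bX_1+dX_2+Z_3,\\
Y_4&=cX_1+eX_2+gX_3+Z_4 .
\end{aligned}\tag{1}
$$

The inputs have average power at most one. The noises are standard Gaussian and independent across users and time. The coefficient of $X_i$ in $Y_j$ is $\sqrt{\mathrm{SNR}_{ij}}=\sqrt{h_{ij}P_i/N_j}$. The letter $e$ always denotes a gain, and we write $\kappa=b/a$.

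The 1st user sends a message $W$ of rate $R_1$ to the 4th user. The 2nd user sends a message $M$ of rate $R_2$ to the 3rd user. The messages are uniform and independent. At time $t$, $X_{1,t}$ is a function of $W$, $X_{2,t}$ is a function of $(M,Y_2^{t-1})$, and $X_{3,t}$ is a function of $Y_3^{t-1}$. The capacity region is the closure of the set of rate pairs attainable with vanishing average error probability.

Logarithms are natural. We define $\mathcal C(x)=\frac12\log(1+x)$ and $[x]^+=\max\{x,0\}$.

## III. Collaboration via Decode-and-Forward

Let $\mathcal R$ be the set of nonnegative rate pairs satisfying

$$
\begin{aligned}
R_2&\le \mathcal C(d^2p),\\
R_1&\le \mathcal C(a^2\alpha^2),\\
R_1&\le \mathcal C\!\left(\frac{b^2\alpha^2+(b\beta_1+d\beta_2)^2}{1+d^2p}\right),\\
R_1&\le \mathcal C\!\left(\frac{c^2\alpha^2+(c\beta_1+e\beta_2)^2+(c\gamma_1+e\gamma_2+g)^2}{1+e^2p}\right)
\end{aligned}\tag{2}
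$$

for some nonnegative parameters with $\alpha^2+\beta_1^2+\gamma_1^2\le1$ and $\beta_2^2+\gamma_2^2+p\le1$. This set is closed.

We show that $\mathcal R$ is achievable for all gains. The scheme is that of [7], [8] with a private layer added. Unlike the scheme of [3], it does not ask the 4th user to decode $M$, a requirement that would force $R_2\le\mathcal C(e^2)$.

*Random Codebook Construction:* Split the messages into parts $w_j$ and $m_j$, one per block. For each block $j$, draw independent standard Gaussian codebooks $A_j,B_j,C_j$ of rate $R_1$ and $E_j$ of rate $R_2$.

*Encoding:* In block $j$ the users send

$$
\begin{aligned}
X_1&=\alpha A_j(w_j)+\beta_1B_j(w_{j-1})+\gamma_1C_j(w_{j-2}),\\
X_2&=\beta_2B_j(w_{j-1})+\gamma_2C_j(w_{j-2})+\sqrt p\,E_j(m_j),\\
X_3&=C_j(w_{j-2}).
\end{aligned}
$$

*Decoding:* Each user subtracts the codewords it knows and treats the other unwanted codewords as noise.

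1. The 2nd user decodes $w_j$ from block $j$. This gives the second line of (2).
2. The 3rd user decodes $w_j$ from $A_j$ and $B_{j+1}$. The two mutual informations sum to the third line. It then removes all source layers from block $j$ and decodes $m_j$, which gives the first line.
3. The 4th user decodes $w_j$ from $A_j$, $B_{j+1}$ and $C_{j+2}$. The three mutual informations sum to the fourth line.

The two extra blocks and the usual power back-off cost a vanishing rate.

## IV. Capacity of AWGN PCNs

**Theorem 1.** *For every $L\ge2$ there is $\varepsilon>0$ with the following property. Suppose that*

$$
c,d,f,g,\ b/a\in[1/L,L],\qquad 0<e\le\varepsilon,\qquad a\ge\frac1{\varepsilon e^2}.\tag{3}
$$

*Then a rate pair with*

$$
R_2\ge \frac1L+\Big[\log\frac ba\Big]^+\tag{4}
$$

*lies in the capacity region of (1) if and only if it lies in $\mathcal R$.*

For fixed powers and noises and large $L$, the set (3) has nonempty interior in the space of the six gains $h_{ij}$. We do not compute $\varepsilon(L)$ numerically.

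**Corollary 1.** *Assume (3), with $\varepsilon(L)$ small enough, and let $R_0=2/L+[\log(b/a)]^+$. If $\mathcal C(d^2)\ge R_0$, the sum capacity is $\max_{\mathcal R}(R_1+R_2)$. If also $\mathcal C((c+g)^2)\ge R_0$, the largest rate that both pairs can have simultaneously is $\max\{R:(R,R)\in\mathcal R\}$.*

The rest of this section proves these statements. The notations $O(\cdot)$ and $\lesssim$ hide constants that depend only on $L$, and $\varepsilon$ is taken small in terms of $L$.

### A. Tools

Random vectors have length $n$. Their entropies, mutual informations and divergences are divided by $n$, as are the entropies of messages. We put $\langle X,X'\rangle=\frac1n\sum_t\mathbb E X_tX'_t$ and $\|X\|^2=\langle X,X\rangle$.

Each newly introduced $G_v$ is a fresh $\mathcal N(0,vI)$ vector. Its entropy is $\ell_v=\frac12(1+\log2\pi v)$. The average divergence of the law of $X$ given $\Xi$ from $\mathcal N(0,vI)$ is

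$$
D_v(X|\Xi)=\ell_v-h(X|\Xi)+\frac{\|X\|^2-v}{2v}.
$$

It obeys the chain rule, grows under further conditioning, and is at least $I(X;\Xi)$. We also write $\mathcal I(X|\Xi)=I(X;X+G_1|\Xi)$, which decreases under further conditioning. We use three standard facts.

**(F1)** The function $\lambda\mapsto I(X;\sqrt\lambda X+G_1|\Xi)$ is concave, and its derivative is half the minimum mean square error [18]. Hence

$$
\mathcal I(X|\Xi)\le\tfrac12\|X-\mathbb E[X|\Xi]\|^2,\qquad \mathcal I(\lambda X|\Xi)\le\max\{1,\lambda^2\}\,\mathcal I(X|\Xi).
$$

Splitting the noise in two gives $\mathcal I(X+X'|\Xi)\le2\mathcal I(X|\Xi)+2\mathcal I(X'|\Xi)$. If $V=X+G_1$ and $\bar X_t=\mathbb E[X_t|\Xi,V^t]$, the chain rule and the scalar case give $\|X-\bar X\|^2\le2\mathcal I(X|\Xi)$.

**(F2)** By Talagrand's inequality [19], $X$ can be coupled with an $\mathcal N(0,vI)$ vector $G$ independent of $\Xi$ so that $\|X-G\|^2\le2vD_v(X|\Xi)$. Conversely, convexity of divergence gives

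$$
D_{v+w}(X+G_w|\Xi)\le\frac{\|X-G\|^2}{2w}
$$

for any coupling with such a $G$. The first inequality implies $\|\mathbb E[X|\Xi]\|^2\le2vD_v(X|\Xi)$. Therefore, if $\xi$ is a function of $\Xi$, then $D_v(X+\xi|\Xi)\le2D_v(X|\Xi)+\|\xi\|^2/v$.

**(F3)** Adding to each symbol of a sequence a function of earlier symbols and of the conditioning variables is a volume-preserving bijection. It preserves differential entropy.

The next lemma says that an ordering of Gaussian noise levels survives small perturbations at linear cost. It is a form of the entropic Talagrand inequality studied by Conforti and Ripani [20]. We include a proof.

**Lemma 1.** *Let $\mu$ be a function of $\Xi$, let $v<v'$, and suppose $D_v(A-\mu|\Xi)+D_{v'}(B-\mu|\Xi)\le\eta$. Put $\eta'=4v'\eta/(v'-v)$. One can generate $B^*$ from $(\Xi,A)$ and fresh randomness so that $(\Xi,B^*)$ has the law of $(\Xi,B)$ and*

$$
D_{v'-v}(B^*-A\,|\,\Xi,A)\le\eta'.
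$$

*Consequently, $I(F;B|K)\le I(F;A|K)+\eta'$ for all functions $F,K$ of $\Xi$.*

*Proof.* For the construction we may take $\mu=0$. Let $A'=(v/v')B+G_{v(1-v/v')}$ and $\Gamma'=B-A'$. If $B$ were $\mathcal N(0,v'I)$, these would be independent Gaussians of variances $v$ and $v'-v$. Thus

$$
D_v(A'|\Xi)+D_{v'-v}(\Gamma'|\Xi,A')=D_{v'}(B|\Xi).
$$

By (F2) and the triangle inequality, we can couple $A$, given $\Xi$, with a copy of $A'$ so that $\|A-A'\|^2\le4v\eta$. Draw $\Gamma'$ from its law given $(\Xi,A')$ and set $B^*=A'+\Gamma'$. The last part of (F2) bounds $D_{v'-v}(B^*-A|\Xi,A,A')$ by $2\eta+4v\eta/(v'-v)\le\eta'$. Finally, $I(F;B^*|K)\le I(F;A|K)+I(\Xi,A;B^*-A)$. ∎

### B. The Cost of a Code

Fix a pair $(R_1,R_2)$ in the capacity region that satisfies (4). By Fano's inequality there are codes, and numbers $\nu\to0$, for which $H(W|Y_4)\le\nu$, $H(M|Y_3)\le\nu$, and

$$
r_1=H(W)-\nu\to R_1,\qquad r_2=H(M)-\nu\to R_2 .
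$$

We work with one such code, far enough along the sequence. Let $\mathcal G_t=(W,Y_2^{t-1},Y_3^{t-1})$ and define

$$
U_t=\mathbb E[X_{2,t}|\mathcal G_t],\quad X_0=X_2-U,\quad Z_0=dX_0+Z_3,\quad p=\|X_0\|^2,\quad s=d^2p .
$$

Then $\|U\|^2+p\le1$, $\|Z_0\|^2=1+s$ and $Y_3=bX_1+dU+Z_0$. The vector $X_0$ plays the role of the private layer.

The posterior of $M$ given $\mathcal G_t$ is proportional to

$$
\prod_{i<t}\exp\Big(-\tfrac12\big(Y_{3,i}-bX_{1,i}-dX_{2,i}(m,Y_2^{i-1})\big)^2\Big),
$$

because the likelihood factors for $Y_2$ do not involve $m$. Since $Y_3-bX_1=dU+Z_0$, induction on $t$ gives

$$
U=\mathcal U(Y_2,Z_0)\tag{5}
$$

for a strictly causal map $\mathcal U$ that *does not depend on $W$*.

Put $\Delta=\mathcal C(s)-r_2$. By (F3),

$$
h(Z_2,Z_0|W)=h(Y_2,Y_3|W)=2\ell_1+I(M;Y_2,Y_3|W)\ge\ell_1+\ell_{1+s}-\Delta.\tag{6}
$$

The left side is at most $\ell_1+\ell_{1+s}$, so $\Delta\ge0$. This gives $R_2\le\mathcal C(d^2)$ and settles the case $R_1=0$. We therefore assume $r_1>0$. Clearly $r_1\le\mathcal C((c+e+g)^2)=O(1)$. From $\Delta\ge0$ and (4) we also have

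$$
1+s\ge\exp(1/L)\max\{1,\kappa^2\}.\tag{7}
$$

Next define

$$
S=eU+gX_3,\qquad Y_0=Y_2+\frac{fe}{g}U=aX_1+\frac fgS+Z_2 .
$$

By (5), $U$ is also a strictly causal function of $(Y_0,Z_0)$. Introduce two *probes*, $V_S=S+G_1$ and $V_U=U+G_1$, with independent noises. Set $\Theta=(W,V_S,V_U)$ and $\Phi=(W,V_S,Y_0)$. The cost of the code is

$$
\delta=\Delta+u+\frac{J}{e^2}+\nu,\qquad\text{where}\quad J=\mathcal I(S|W),\quad u=\|U-\mathbb E[U|\Phi]\|^2 .\tag{8}
$$

Here $\Delta$ is the unused private rate, $u$ is relay power that we will be able to recover, and $J$ measures what $S$ carries besides $W$. All three are $O(1)$, so $\delta/a=O(\varepsilon)$.

Finally, let

$$
\bar S_t=\mathbb E[S_t|W,V_S^t],\qquad \bar U_t=\mathbb E[U_t|W,V_U^t],\qquad \bar X_3=(\bar S-e\bar U)/g .
$$

By (F1), $\|S-\bar S\|^2\le2J$. At time $t$, each of $Z_2,Z_3,X_0,Z_0$ has mean zero given $\mathcal G_t$ and the probes up to time $t$. We use this orthogonality whenever we compute second moments.

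**Lemma 2.**

*(a) $I(V_S,V_U;M,Z_2,Z_3|W)\lesssim\delta$, $\ \|U-\bar U\|^2\lesssim\delta$, and $\|X_3-\bar X_3\|^2\lesssim e^2\delta$.*

*(b) Both $h(Z_0|\Phi)$ and $h(Y_3|\Theta,Y_2)$ are at least $\ell_{1+s}-O(\delta)$. Both $h(Y_2|\Theta,M,Y_3)$ and $h(Y_3|\Theta,M,Y_2)$ are at least $\ell_1-O(\delta)$.*

*(c) $\mathcal I(X|W,M)\lesssim\delta$ for $X=U,X_0,X_2,X_3$.*

*Proof.* By (F3), $Y_3$ has the same conditional entropy as $Y_3+(dg/e)X_3=bX_1+(d/e)S+Z_0$. Estimating $S$ by $\bar S$ and using the Gaussian maximum entropy bound, we get

$$
h(Y_0|W,V_S)\le\ell_1+\frac{f^2}{g^2}J,\qquad h(Y_3|W,V_S)\le\ell_{1+s}+\frac{d^2}{e^2}J.\tag{9}
$$

By (6) and (F3), $h(Y_0,Y_3|W,V_S)\ge\ell_1+\ell_{1+s}-\Delta-J$. Hence $I(Y_0;Y_3|W,V_S)\lesssim\delta$ and $h(Z_0|\Phi)=h(Y_3|\Phi)\ge\ell_{1+s}-O(\delta)$. Moreover,

$$
\begin{aligned}
I(U;V_U|W,V_S)&=I(V_U;Y_0|W,V_S)+I(U;V_U|\Phi)\\
&\le I(Y_0;Y_3|W,V_S)+I(U;V_U|W,V_S,Y_3)+u/2 .
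\end{aligned}
$$

Given $(W,V_S,Y_3)$, the estimate $(\bar S-gX_3)/e$ of $U$ has error at most $2J/e^2$. So the middle term is at most $J/e^2$. Adding $J$ proves the first claim of (a), and (F1) gives the other two.

By (a), adding or removing the probes changes each entropy below by $O(\delta)$. From (9),

$$
h(Y_3|W,M)\le h(Y_3|W)-r_2\le\ell_1+O(\delta).
$$

Since $\|Y_2-aX_1-f\bar X_3\|^2=1+O(\delta)$, we also have $h(Y_2|W)\le\ell_1+O(\delta)$. Subtracting these bounds from (6) and from $h(Y_2,Y_3|W,M)=2\ell_1$ gives the rest of (b).

Part (c) for $U$ and $X_3$ follows from (a), because $V_S-eV_U$ is $gX_3$ plus Gaussian noise. For $X_2$, apply Lemma 1 with

$$
\Xi=(W,M,Y_2),\quad \mu=bX_1+dX_2,\quad A=Y_3,\quad B=\mu+G_2 .
$$

The bounds just proved give $D_1(Z_3|\Xi)\lesssim\delta$ and $I(Y_2;Y_3|W,M)\lesssim\delta$. Hence $\mathcal I(dX_2/\sqrt2\,|W,M)=I(Y_2;B|W,M)\lesssim\delta$. Finally, $X_0=X_2-U$. ∎

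### C. The Relay Receiver Learns the Source Message

After causal shifts, the two relay users observe one common signal. Put

$$
\Sigma=bX_1+dU+\kappa fX_3,\qquad \mu=bX_1+d\bar U+\kappa f\bar X_3,
$$

$$
O_2=\kappa Y_2+dU=\Sigma+\kappa Z_2,\qquad O_3=Y_3+\kappa fX_3=\Sigma+Z_0 .
$$

The vector $\mu$ is a function of $\Theta$, and $\|\Sigma-\mu\|^2\lesssim\delta$. The sequences $O_3$ and $Y_3$ determine each other causally.

**Lemma 3.** $H(W|Y_3)\lesssim\delta$.

*Proof. Step 1: three nearly Gaussian noises.* Draw a fresh copy $Z_0'$ of $Z_0$ from its law given $(\Theta,Y_2)$. Since $h(Z_0|\Theta,Y_2)=h(Y_3|\Theta,Y_2)$, Lemma 2(b) gives

$$
I(Z_0';\Theta,M,Y_2,Y_3)\lesssim\delta.\tag{10}
$$

Let $U'=\mathcal U(Y_2,Z_0')$, $A=\kappa Y_2+dU'$ and $B=O_3$. Then $(\Theta,A,U')$ has the law of $(\Theta,O_2,U)$. Given $Z_0'$, the sequences $A$ and $Y_2$ determine each other causally. We claim that

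$$
\begin{aligned}
D_{\kappa^2}(A-\mu\,|\,\Theta,M,Z_0',B)&\lesssim\delta,\\
D_{1+s}(B-\mu\,|\,\Theta,Z_0',A)&\lesssim\delta,\\
D_1(B-d(X_2-U')-\mu\,|\,\Theta,M,Z_0',A)&\lesssim\delta.
\end{aligned}\tag{11}
$$

In the first two lines the second moments are $\kappa^2+O(\delta)$ and $1+s+O(\delta)$. The entropies are bounded below by Lemma 2(b), (10) and (F3).

The vector in the third line equals $Z_3+\kappa f(X_3-\bar X_3)+d(U'-\bar U)$. Its last term is a function of the conditioning variables and has energy $O(\delta)$, so (F2) lets us drop it. What remains has second moment $1+O(\delta)$ and conditional entropy $h(Y_3|\Theta,M,Y_2)$. This proves (11).

*Step 2: the 2nd user learns $W$.* Let $V_3=V_S-eV_U$. By (7), (11), Lemma 1 and (10),

$$
I(V_3;B)\le I(V_3;A)+O(\delta)\le I(V_3;Y_2)+O(\delta).
$$

As $B$ determines $X_3$, this says that $I(X_3;V_3|Y_2)\lesssim\delta$. Therefore $\mathcal I(X_3|M,Y_2)\lesssim\delta$.

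Now set

$$
T=eX_2+gX_3+G_{1/2},\quad V'=fX_3+G_1,\quad A'=\frac{Y_2-V'}a,\quad B'=X_1+G_{1/(2L^2)} .
$$

The output $Y_4$ can be simulated from $T+cB'$, so $H(W|M,T,B')\le\nu$. By Lemma 2(c),

$$
D_{2/a^2}(A'-X_1|W,M,T)\le I(Z_2;T|W,M)\lesssim\delta .
$$

Lemma 1 with $\Xi=(W,M,T)$ then gives $H(W|M,T,A')\lesssim\delta$. Given $(M,Y_2)$, the pair $(T,V')$ is a noisy observation of $X_3$. Thus

$$
H(W|M,Y_2)\le I(W;T,V'|M,Y_2)+H(W|M,T,A')\lesssim\delta.\tag{12}
$$

*Step 3: comparison with and without $M$.* Write $H=H(W|Y_3)$ and

$$
x=I(\Theta;A|Z_0')-I(\Theta;B|Z_0'),\qquad y=I(\Theta;A|M,Z_0')-I(\Theta;B|M,Z_0').
$$

In these terms we may replace $A,B$ by $Y_2,Y_3$. By (10) and Lemma 2(a), we may then drop $Z_0'$ and replace $\Theta$ by $W$, at a cost $O(\delta)$. Using (12) and $H(M|Y_3)\le\nu$, we obtain

$$
x\le H+O(\delta),\qquad y\ge H-O(\delta).\tag{13}
$$

Let $K_t=(Z_0',A^{t-1},B_{t+1}^n)$. The Csiszár–Körner telescoping identity [21] gives

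$$
x=\frac1n\sum_t\big[I(\Theta;A_t|K_t)-I(\Theta;B_t|K_t)\big],
$$

and the same formula holds for $y$ with $M$ added to the conditioning. With $G$ a fresh standard Gaussian scalar, define

$$
\varphi(\lambda)=\frac1n\sum_tI(\mu_t;\sqrt\lambda\,\mu_t+G\,|\,K_t),
$$

and define $\psi(\lambda)$ likewise, given $(K_t,M)$. By (F1), both are increasing and concave, and $\psi'\le\varphi'$.

Apply Lemma 1 to each scalar term, with $\Xi=(\Theta,K_t)$ or $\Xi=(\Theta,K_t,M)$. In the second case we first subtract $d(X_{2,t}-U'_t)$ from $B_t$, which is allowed because $(K_t,M)$ determines it. The scalar divergences average to $O(\delta)$ by (11), using the forward chain rule for $A$ and the backward chain rule for $B$. With $\lambda_0=1/(1+s)$, $\lambda_2=1/\kappa^2$ and $\tau=1/(14L^2)$, this yields

$$
x\ge\varphi(\lambda_2-\tau)-\varphi(\lambda_0+\tau)-O(\delta),\qquad y\le\psi(\lambda_2+\tau)-\psi(1-\tau)+O(\delta).
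$$

If $\lambda_2\le1-2\tau$, then $y\le O(\delta)$ and (13) finishes the proof.

Otherwise we may replace $\psi$ by $\varphi$ in the bound on $y$. Put $m=\varphi'(1-3\tau)$. By (7), $1-\lambda_0\ge7\tau$, so concavity gives

$$
\begin{aligned}
x-y+O(\delta)&\ge[\varphi(1-\tau)-\varphi(\lambda_0+\tau)]-[\varphi(\lambda_2+\tau)-\varphi(\lambda_2-\tau)]\\
&\ge(1-\lambda_0-4\tau)m-2\tau m\ \ge\ \tau m .
\end{aligned}
$$

By (13), $m\lesssim\delta$. Hence $H\le y+O(\delta)\le(\lambda_2+\tau)m+O(\delta)\lesssim\delta$. ∎

### D. The Relay Transmitter Can Imitate the Relay Receiver

In the scheme of Section III, the 2nd user knows what the 3rd user sends. For a general code we build a substitute for $X_3$ with this property, and we read off the parameters of (2) from it.

**Lemma 4.** *There are real numbers $\beta_1,\beta_2,\gamma_1,\gamma_2$ with $\beta_2^2+\gamma_2^2=1-p-u/2$ such that*

$$
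a^2(1-\beta_1^2-\gamma_1^2)\ge\exp(2r_1)-1-O(\delta),\tag{14}
$$

$$
\begin{aligned}
\langle X_1,X_2\rangle&=\beta_1\beta_2+\gamma_1\gamma_2+O(\delta/a),\\
\langle X_1,X_3\rangle&=\gamma_1+O(\delta/a),\\
\langle X_2,X_3\rangle&=\gamma_2+O(\delta),
\end{aligned}\tag{15}
$$

$$
2eg\big(\langle X_2,X_3\rangle-\gamma_2\big)\le2J+O\big(e^2\sqrt{u\delta}\big).\tag{16}
$$

*Proof. Step 1: substitutes.* By (7) and (11), Lemma 1 applies to $O_2,O_3$ with $\Xi=\Theta$. It gives $O^*=O_2+\Gamma$ such that $(\Theta,O^*)$ has the law of $(\Theta,O_3)$ and

$$
D_{\kappa^2}(O_2-\mu|\Theta)+D_{1+s-\kappa^2}(\Gamma|\Theta,O_2)\lesssim\delta.\tag{17}
$$

Obtain $X_3^*$ from $O^*$ by the strictly causal map that yields $X_3$ from $O_3$. Then $X_3-X_3^*$ is orthogonal to every function of $\Theta$, and

$$
\|X_3^*-\bar X_3\|=\|X_3-\bar X_3\|\lesssim e\sqrt\delta .
$$

Next draw a fresh copy $Z_0''$ of $Z_0$ from its law given $\Phi$. Obtain $U''$ from $(Y_0,Z_0'')$ as $U$ is obtained from $(Y_0,Z_0)$. Put $U^*=(U+U'')/2$. Then $\|U^*\|^2=\|U\|^2-u/2$.

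*Step 2: a bound on prediction error.* Let $\Lambda=(Z_0,Z_0'',\Gamma)$. The pair $(Y_0,\Lambda)$ determines $O^*$, so Lemma 3 gives $I(W;Y_0,\Lambda)\ge r_1-O(\delta)$. By (6) and Lemma 2(b),

$$
h(Y_0,\Lambda|W)\ge\ell_1+2\ell_{1+s}+h(\Gamma|\Theta,O_2)-O(\delta).
$$

Every linear combination $\Psi$ of $U,U'',X_3^*$ is a strictly causal function of $(Y_0,\Lambda)$. So (F3) gives

$$
h(Y_0,\Lambda)\le h(Y_0-\Psi)+2\ell_{1+s}+h(\Gamma).
$$

By (17), $h(\Gamma)-h(\Gamma|\Theta,O_2)\lesssim\delta$. Hence $\|Y_0-\Psi\|^2\ge\exp(2r_1)-O(\delta)$.

Put $Z^*=Z_2+f(X_3-X_3^*)$ and $X_1^*=X_1+Z^*/a$. Since $aX_1^*=Y_0-(fe/g)U-fX_3^*$, we have, for all real $\zeta_2,\zeta_3$,

$$
a^2\|X_1^*-\zeta_2U^*-\zeta_3X_3^*\|^2\ge\exp(2r_1)-O(\delta).\tag{18}
$$

*Step 3: second moments.* Expand the joint divergence (17) in time order. By (F2), the conditional means of $(O_2-\mu)_t$ given $(\Theta,O_2^{t-1},\Gamma^{t-1})$ have energy $O(\delta)$. These conditioning variables determine $(X_3^*-\bar X_3)_t$. Thus $\langle O_2-\mu,X_3^*-\bar X_3\rangle=O(\delta)$.

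Since $O_2-\mu=\kappa Z_2+(\Sigma-\mu)$ and $\langle Z_2,\bar X_3\rangle=0$, we get $\langle Z_2,X_3^*\rangle=O(\delta)$. In inner products with $X_3-X_3^*$ we may center $U$ by $\bar U$ and $X_3^*$ by $\bar X_3$. It follows that

$$
\langle Z^*,X_1\rangle=0,\quad\|Z^*\|^2=1+O(\delta),\quad\langle Z^*,X_3^*\rangle=O(\delta),\quad\langle Z^*,U\rangle=O(\delta).\tag{19}
$$

For $T=X_1,X_3^*$ or $Z^*$, conditional independence given $\Phi$ yields

$$
\langle T,U\rangle-\langle T,U^*\rangle=\tfrac12\langle T,U-\mathbb E[U|\Phi]\rangle .\tag{20}
$$

This is zero for $T=X_1$. The vectors $X_3^*$ and $Z^*$ lie within $O(e\sqrt\delta)$ of functions of $\Phi$, namely $(\bar S-e\,\mathbb E[U|\Phi])/g$ and $Y_0-aX_1-(f/g)\bar S$. So for these two vectors (20) is $O(e\sqrt{u\delta})$.

Finally, $\langle U,X_3-X_3^*\rangle=\langle U-\bar U,X_3-X_3^*\rangle=O(\delta)$, and

$$
2eg\langle U,X_3-X_3^*\rangle=\|S-\bar S\|^2-\|e(U-\bar U)+g(X_3^*-\bar X_3)\|^2\le2J.\tag{21}
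$$

*Step 4: the parameters.* Add independent zero-mean noises to $X_3^*$ and $U^*$, leaving $X_1^*$ unchanged, so that $\|X_3^*\|^2=1$ and $\|U^*\|^2=1-p-u/2$. This preserves (18) and all cross inner products.

Write $U^*=\gamma_2X_3^*+\beta_2\xi$, where $\xi$ is a unit vector orthogonal to $X_3^*$. If $\beta_2=0$, take $\xi$ to be fresh noise. Set $\gamma_1=\langle X_1^*,X_3^*\rangle$ and $\beta_1=\langle X_1^*,\xi\rangle$.

By (19), $\|X_1^*\|^2\le1+(1+O(\delta))/a^2$, so (18) gives (14). Since $X_0$ is orthogonal to $X_1$ and $X_3$, (19)–(21) give (15) and (16). ∎

### E. The Interference at the 4th User

We now show that the 4th user pays almost all of $J$, in addition to the interference from the private layer. Let $\theta=1/(8(1+L^2))$.

**Lemma 5.** $h(Y_4|W)\ge\ell_{1+e^2p}+(1-4\theta)J-O(e^2\Delta+e^4\delta)$.

*Proof.* Split $Z_4$ so that $Y:=Y_4-cX_1=V+B$, where $V=S+G_{1-\theta}$ and $B=eX_0+G_\theta$. Let $\Omega=(W,V,V_S)$. By (F1), $I(S;V,V_S|W)\le3J$. By (6), it follows that $D_{1+s}(Z_0|\Omega)\le\Delta+3J$.

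*Step 1: $B$ is nearly Gaussian.* In this step $D$ denotes divergence from the Gaussian law of matching power. Let $T=\lambda X_0+G_v$. By (F2), $Z_3$ is within squared distance $2I(Z_3;T,\Omega)$ of a standard Gaussian vector independent of $(T,\Omega)$. Also,

$$
T+(\lambda/d)Z_3=(\lambda/d)Z_0+G_v
$$

is within squared distance $O(\lambda^2(\Delta+J))$ of a Gaussian vector independent of $\Omega$. The triangle inequality and the converse part of (F2) give, for $w>0$,

$$
D\big(\lambda X_0+G_{v+\lambda^2/d^2+w}\,\big|\,\Omega\big)\lesssim\frac{\lambda^2}{w}\big(I(Z_3;T,\Omega)+\Delta+J\big).\tag{22}
$$

We use (22) twice. First take $\lambda=d$ and $v=w=1$. Lemma 2(c) gives $I(Z_3;dX_0+G_v,\Omega)\lesssim\delta$ for all $v\ge1$. Hence

$$
D(dX_0+G_3|\Omega,Z_3)=D(dX_0+G_3|\Omega)+I(Z_3;dX_0+G_3|\Omega)\lesssim\delta .
$$

Scale $dX_0+G_3$ by $e/d$ and add noise of variance $\theta/2-3e^2/d^2\ge\theta/4$. By (F2), the result $T=eX_0+G_{\theta/2}$ has $D(T|\Omega,Z_3)\lesssim e^2\delta$. Since $I(Z_3;\Omega)\le3J\le3e^2\delta$, we get $I(Z_3;T,\Omega)\lesssim e^2\delta$.

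Now take $\lambda=e$, $v=\theta/2$ and $w=\theta/2-e^2/d^2$ in (22). This gives

$$
\mathcal D:=D_{\theta+e^2p}(B|\Omega)\lesssim e^2\Delta+e^4\delta .
$$

*Step 2: adding $S$.* Condition on $W$ throughout. For small $\varepsilon$ we have $e^2p\le\theta/2$, so $\omega:=(\theta+e^2p)/(1+e^2p)\le3\theta/2$. By orthogonality,

$$
\|B-\omega(Y-\bar S)\|^2\le\omega(1-\theta)+2\omega^2J .
$$

Therefore $h(B|Y,V_S)\le\ell_{\omega(1-\theta)}+3\theta J$, and

$$
\begin{aligned}
h(Y|V_S)&=h(V|V_S)+h(B|V,V_S)-h(B|Y,V_S)\\
&\ge\ell_{1+e^2p}+I(S;V|V_S)-3\theta J-\mathcal D .
\end{aligned}
$$

Let $V''=V+G_{2\theta}$, which is $S$ plus noise of variance $1+\theta$. Apply Lemma 1 to $Y$ and $V''$, with $\Xi=\Omega$ and $\mu=V$. Together with (F1), it gives

$$
\begin{aligned}
I(Y;V_S)+O(\mathcal D)\ge I(V'';V_S)&=I(S;V'')-I(S;V''|V_S)\\
&\ge\frac J{1+\theta}-I(S;V|V_S).
\end{aligned}
$$

Adding the last two displays proves the lemma. ∎

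### F. Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Achievability was shown in Section III. For the converse, define $p_*$ by $\mathcal C(d^2p_*)=r_2$, and put $q=p+u/2-p_*$. Then $0\le q\le1$ and $\Delta+u\lesssim q\lesssim\Delta+u$.

Take the parameters of Lemma 4 and let $\alpha_0=1-\beta_1^2-\gamma_1^2$. By (14) and $\delta/a=O(\varepsilon)$, all these parameters are $O(1)$.

*The 3rd user.* Lemma 3, (F3) and $h(Y_3|W,M)\ge\ell_1$ give, for every $\zeta$,

$$
r_1+r_2\le\mathcal C\big(\|bX_1+dX_2-\zeta X_3\|^2\big)+O(\delta).
$$

Choose $\zeta=b\gamma_1+d\gamma_2$ and expand using (15) and the power constraints. The result is

$$
b^2\alpha_0+(b\beta_1+d\beta_2)^2\ge(\exp(2r_1)-1)(1+d^2p_*)-O(a\delta).\tag{23}
$$

*The 4th user.* Let $Q=\|cX_1+eX_2+gX_3\|^2$. Lemma 5 and $p\ge p_*$ give

$$
r_1\le\mathcal C(Q)-\mathcal C(e^2p_*)-(1-4\theta)J+O(e^2\Delta+e^4\delta).\tag{24}
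$$

By (15) and (16),

$$
\begin{aligned}
Q\le{}&c^2\alpha_0+(c\beta_1+e\beta_2)^2+(c\gamma_1+e\gamma_2+g)^2+e^2(p_*+q)\\
&+2J+O\big(e^2\sqrt{u\delta}+\delta/a\big).
\end{aligned}\tag{25}
$$

Replacing each $\beta_i,\gamma_i$ by its absolute value preserves (14), (23) and (25). So we assume they are nonnegative.

*Repairing the parameters.* Let $\sigma=C_0\delta/a$, where $C_0$ is a large constant depending on $L$. For small $\varepsilon$ we have $\sigma\le1/2$. Define

$$
\beta_i'=\sqrt{1-\sigma}\,\beta_i,\quad\gamma_1'=\sqrt{1-\sigma}\,\gamma_1,\quad\gamma_2'=\sqrt{1-\sigma}\,\gamma_2+\frac q3,\quad\alpha'^2=(1-\sigma)\alpha_0+\sigma .
$$

The new terms $\sigma a^2$ and $\sigma b^2$ exceed the errors in (14) and (23) together with the $O(\sigma)$ loss from scaling. Hence $\alpha'^2>0$, and $(r_1,r_2)$ satisfies the first three lines of (2) with the primed parameters and private power $p_*$. The power constraints hold, because $\alpha'^2+\beta_1'^2+\gamma_1'^2=1$ and

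$$
\beta_2'^2+\gamma_2'^2+p_*\le1-q+\frac{2q}3+\frac{q^2}9\le1 .
$$

It remains to check the fourth line. Its right side equals $\mathcal C(Q')-\mathcal C(e^2p_*)$, where

$$
Q'=c^2\alpha'^2+(c\beta_1'+e\beta_2')^2+(c\gamma_1'+e\gamma_2'+g)^2+e^2p_* .
$$

The term $q/3$ in $\gamma_2'$ adds at least $2egq/3$ to $Q'$. For $e\le g/3$, (25) therefore gives

$$
Q-Q'\le2J-\frac{egq}3+O\big(e^2\sqrt{u\delta}+\delta/a\big).
$$

By concavity, $\mathcal C(Q)\le\mathcal C(Q')+(Q-Q')/(2(1+Q'))$. Also $g^2\le Q'\lesssim1$, and the choice of $\theta$ ensures $1-4\theta-1/(1+g^2)\ge4\theta$. Substituting in (24), we find a constant $c_0=c_0(L)>0$ such that

$$
\begin{aligned}
r_1\le{}&\mathcal C(Q')-\mathcal C(e^2p_*)-c_0\big(J+e(\Delta+u)\big)\\
&+O\big(e^2\Delta+e^4\delta+e^2\sqrt{u\delta}+\delta/a\big).
\end{aligned}
$$

Put $\Pi=J+e(\Delta+u)+\nu$. Then $\Delta,u\le\Pi/e$ and $\delta\le\Pi/e^2$. By (3), the four error terms are at most $e\Pi$, $e^2\Pi$, $\sqrt e\,\Pi$ and $\varepsilon\Pi$. For small $\varepsilon$ their total contribution is at most $c_0\Pi$, so

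$$
r_1\le\mathcal C(Q')-\mathcal C(e^2p_*)+c_0\nu .
$$

Thus $([r_1-c_0\nu]^+,r_2)\in\mathcal R$. Since $\nu\to0$ and $\mathcal R$ is closed, $(R_1,R_2)\in\mathcal R$. ∎

*Proof of Corollary 1.* In (2), take $p=1$ and $\beta_1=\beta_2=\gamma_2=0$. Let $\alpha^2$ be a large constant divided by $a^2$, and let $\gamma_1^2=1-\alpha^2$. This achieves $R_2=\mathcal C(d^2)$ and $R_1=\mathcal C((c+g)^2)-O(\varepsilon)$.

Every achievable pair has $R_1\le\mathcal C((c+e+g)^2)=\mathcal C((c+g)^2)+O(\varepsilon)$. A pair violating (4) has $R_2<\mathcal C(d^2)-1/L$, so for small $\varepsilon$ it cannot maximize the sum rate. Under the second hypothesis, the same achievable point shows that the largest equal rate satisfies (4). Theorem 1 applies in both cases. ∎

## V. Conclusion

We have proved that three-layer decode and forward is exactly optimal for the fully connected AWGN PCN under the gain conditions (3), at all private rates satisfying (4). In this range, compression, feedback within the relay pair and interference cancellation cannot enlarge the region (2).

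The private message is essential to the proof. Decoding it efficiently forces the 3rd user to learn the source message. It also makes the 3rd user's observation effectively noisier than the 2nd user's, which fixes the order of relaying.

The theorem does not cover private rates below (4), which include the pure two-relay channel at $R_2=0$. It also does not cover a strong link $h_{24}$, as in the numerical examples of [3]. These cases, and practical values of the thresholds in (3), are left open.
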